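# The Price of Few Neurons in Spiking Control for Distributed ε-Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law with $m$ inputs can be realized by fixed-weight spikes from only $m+1$ neuronal units. This paper determines what that economy costs in equilibrium accuracy. We consider quadratic network games played by square minimum-phase linear agents of uniform relative degree $r$, under matched constant and harmonic disturbances. Each agent has $L>m$ units and may fire $f$ spikes per unit time on average when the disturbances are bounded by $D$. For large $f$, the smallest $\epsilon$-Nash equilibrium (NE) threshold over all spiking controllers has order
$$D^2\,\frac{L}{L-m}\Big(\frac{\kappa}{f}\Big)^{2r},\qquad \kappa=\max\Big\{1,\frac{m}{\ln(eL/m)}\Big\}.$$
The constants depend only on $r$ and on the scaling between output error and regret. The lower bound holds even for noncausal controllers that know the model. The upper bound is attained around any stabilizing internal-model gain, including one computed from data. For the existing reset-coupled realization with a fixed gain and leakage, the best impulse directions give order $D^2(L/(L-m))^2(\kappa/f)^2$, with constants that also depend on the analogue loop. For single integrators, passing from $2m$ to $m+1$ units therefore necessarily costs a factor of order $m$, and it costs order $m^2$ in the reset-coupled realization.

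## 1 Introduction

In a network game with dynamical players, an NE can be sought by regulating the pseudo-gradient to zero. Wang et al. [1] compute such a regulator from noisy local data and implement it with integrate-and-fire units that emit fixed impulses. They prove that the outputs eventually form an $\epsilon$-NE for every $\epsilon$ above a finite threshold. Their explicit non-interacting realization uses $2m$ units for $m$ inputs. Their connected realization, adapted from Eilers et al. [2], couples the resets through the Gram matrix of the impulse directions and is proposed as a way to use only $m+1$ units.

The first difficulty in comparing these designs is that any threshold can be reduced by shrinking the impulses and firing more often. A comparison must therefore fix the firing rate. The emulation results in [1–4] give upper bounds on the error of specified controllers, and [5] gives sufficient conditions for practical stability under a rate limit. They do not say what all controllers with a given number of units must lose.

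The second difficulty is geometric. In spike coding networks [6], the coding error stays in a polytope determined by the thresholds [7]. Kushnir and Denève [8] observe that $m+1$ units suffice to close this polytope, whereas $2m$ are needed to keep resets from pushing the state outside it. However, the size of the polytope is only an upper bound on the error. An internal model removes constant offsets, and a general controller need not use thresholds at all. To our knowledge, the optimal joint dependence of accuracy on $m$ and $L$ has not been determined, even for single integrators.

This paper determines that dependence for square minimum-phase agents with uniform relative degree and matched disturbances, at sufficiently high firing rates. The contributions are the following.

1. We prove a lower bound for arbitrary impulse directions and firing times. It contains the factor $L/(L-m)$, so a bounded loss relative to $2m$ units requires a surplus $L-m$ proportional to $m$.
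2. We attain this bound for every $L>m$ and every relative degree, without changing the data-designed gain or identifying the model.
3. We determine the best threshold of the connected realization of [1] for a fixed gain and leakage. The factor $L/(L-m)$ is squared, and the threshold decays only as $f^{-2}$. The lower bound concerns actual trajectories, so no sharper analysis can remove it.

The exponent of $f$ in the first two results is the one expected from higher-order sigma–delta modulation [9], whose noise-shaping idea we use. Our concern is the dependence on the dimension and the number of units.

Section 2 states the problem. Sections 3 and 4 prove the general lower and upper bounds, and Section 5 treats connected units. Section 6 evaluates the results for a formation game, and Section 7 concludes.

*Notation.* The Euclidean norm is $|\cdot|$, and $\|x\|_*:=\max_i|x_i|$ for a vector stacked over agents. For functions of time, $\|\cdot\|_1$ is the $L^1$ norm. The symbol $\partial$ denotes the distributional time derivative and the argument of transfer functions. The peak gain of a stable linear system is its induced $L^\infty$ norm. Positive constants $c,C$ are absolute, $c_r,C_r$ depend only on $r$, and all may change between occurrences. We fix a smooth probability density $\psi$ supported in $(0,1)$ and set $\psi_h(t):=\psi(t/h)/h$.

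## 2 Problem Formulation and Control Architecture

### 2.1 Network Game and Agent Dynamics

As in [1], finitely many agents communicate over an acyclic graph. Agent $i$ minimizes
$$J_i=y_i^\top R_{ii}y_i+Q_{ii}y_i+\sum_{j\in\mathcal N_i}y_i^\top R_{ij}y_j,\qquad R_{ii}=R_{ii}^\top\succ0.$$
The pseudo-gradient is $e=\widetilde R(y-y^\star)$, where $\widetilde R$ is nonsingular and $y^\star$ is the unique NE. Completing the square shows that $y$ is an $\epsilon$-NE exactly when its regret
$$\mathcal R(y):=\max_i\tfrac14e_i^\top R_{ii}^{-1}e_i$$
is at most $\epsilon$. The agents and disturbances are
$$\dot x_i=A_ix_i+B_i(u_i+\omega_i),\qquad y_i=C_ix_i,\qquad u_i,y_i\in\mathbb R^m,\tag{1}$$
$$\omega_i(t)=\omega_i^0+\omega_i^1\cos\Omega t+\omega_i^2\sin\Omega t,\tag{2}$$
with known $\Omega>0$ and unknown vector coefficients.

**Assumption 2.1.** For some $r\ge1$ and all $i$, $C_iA_i^jB_i=0$ for $j<r-1$, the matrix $G_i:=C_iA_i^{r-1}B_i$ is invertible, and all invariant zeros have negative real parts.

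There is then a unique constant input $u_i^0$ that holds $y_i$ at $y_i^\star$ without disturbance. Fix $D>0$ with $D\ge2\max_i|u_i^0|$. A disturbance is *admissible* if $|\omega_i(t)|\le D$ for all $i$ and $t$.

We call $d_i:=u_i^0-\omega_i$ the *load*. Admissible disturbances give $|d_i|\le3D/2$, and every constant load with $|d_i|\le D/2$ arises from one.

Set $w_i:=G_i^{-1}(y_i-y_i^\star)$. Since $\sqrt{\mathcal R}$ is a norm of $w$, there are $\sigma_\pm>0$ with
$$\sigma_-\|w\|_*^2\le\mathcal R(y)\le\sigma_+\|w\|_*^2.\tag{3}$$

A small output error forces the input to balance the load locally.

**Lemma 2.1.** There is $\ell>0$, depending only on the agent matrices, with the following property. If $\limsup_{t\to\infty}|w_i(t)|<\delta$, then
$$\Big|\int\varphi\,(u_i-d_i)\Big|\le2\delta\|\varphi^{(r)}\|_1\tag{4}$$
for all smooth $\varphi$ supported in a sufficiently late interval of length at most $\ell$.

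*Proof:* The Byrnes–Isidori normal form [10], centered at the equilibrium, reads
$$u_i-d_i=\partial^rw_i-\sum_{j<r}F_j\partial^jw_i-P\vartheta,\qquad \dot\vartheta=A_0\vartheta+B_0w_i.$$
The eigenvalues of $A_0$ are the invariant zeros. Hence, eventually, $|w_i|\le\delta$ and $|P\vartheta|\le a_0\delta$, where $a_0$ depends only on the agent. Integrate against $\varphi$ and use $\|\varphi^{(j)}\|_1\le\ell^{r-j}\|\varphi^{(r)}\|_1$. This gives (4) once $\sum_{j<r}\|F_j\|\ell^{r-j}+a_0\ell^r\le1$ for every agent. ∎

### 2.2 Analogue Reference Loop

Let $\eta_i$ collect $x_i$ and the state of an $m$-copy internal model of the modes $0,\pm\mathrm i\Omega$, driven by $e_i$. The analogue command is $v_i=K_i\eta_i$.

**Assumption 2.2.** The analogue closed-loop matrix $\widetilde A=A_\eta+B_\eta K$ is Hurwitz, where $(A_\eta,B_\eta)$ is the augmented pair.

The proof of [1, Theorem 3.1] establishes this property when its data-based LMIs are feasible. It also shows that such a loop has a steady-state solution $\Sigma\nu(t)$ with $e\equiv0$, where $\nu$ is the exosystem state. By the normal form, the input along this solution differs from $d$ by $o(1)$. Thus, for any applied input $u$, the deviation $\tilde\eta:=\eta-\Sigma\nu$ satisfies
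$$\partial\tilde\eta=\widetilde A\tilde\eta+B_\eta(u-v),\qquad w=C_w\tilde\eta,\qquad v=d+K\tilde\eta+o(1),\tag{5}$$
with $C_w:=\operatorname{blkdiag}([\,G_i^{-1}C_i\ \ 0\,])$.

### 2.3 Spiking Controllers

A spiking controller applies $u_i=M_is_i$. The *dictionary* $M_i$ has at most $L$ columns, and each component of $s_i$ is a locally finite sum of unit Dirac impulses. The *rate* of $s_i$ is $\limsup_{T\to\infty}N_i(T)/T$, where $N_i(T)$ counts all spikes of agent $i$ in $[0,T]$. Simultaneous spikes are counted separately.

**Definition 2.1.** A controller has *budget* $f$ if every agent's rate is at most $f$ under all admissible disturbances. It has *threshold* $\epsilon_0$ if $\limsup_{t\to\infty}\mathcal R(y(t))\le\epsilon_0$ for all initial agent states and all disturbances (2).

The thresholds in [1] have this uniformity. The dictionary may depend on $f$, but not on the realized disturbance.

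We next describe the connected units of [1, Section 4], omitting the agent index. Their dictionary has nonzero columns $\mu_p$ that positively span $\mathbb R^m$. With drive $v$, leakage $\lambda\ge0$ and zero initial state, their potentials equal $M^\top\xi$, where
$$\partial\xi=-\lambda\xi+v-Ms,\qquad\xi(0)=0.\tag{6}$$
Unit $p$ is active when $\mu_p^\top\xi\ge|\mu_p|^2$. Active units fire one at a time until none remains. Between such cascades, $\xi$ lies in the compact polytope
$$\mathcal Q(M):=\{x:\mu_p^\top x\le|\mu_p|^2\text{ for all }p\}.$$
Write $\rho(M):=\max_{x\in\mathcal Q(M)}|x|$.

At a spike of unit $p$, every $x\in\mathbb R^m$ satisfies
$$|\xi^+-x|^2-|\xi^--x|^2\le2\mu_p^\top x-|\mu_p|^2.\tag{7}$$
This is the monotonicity used in the relaxation method for linear inequalities [11]. With $x=0$, each spike reduces $|\xi|^2$ by at least $|\mu_p|^2$. Between spikes, $|\xi|^2$ grows at speed at most $2\rho(M)|v|$. Therefore
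$$N(T)\le\frac{2\rho(M)}{\min_p|\mu_p|^2}\int_0^T|v|.\tag{8}$$
In particular, cascades terminate, and events do not accumulate under bounded drives. These two conditions, assumed in [1], are not needed below.

**Problem 1.** For $L>m$ and large $f$, determine the order of the smallest threshold achievable with budget $f$ by (i) arbitrary spiking controllers and (ii) connected units driven by $v_i=K_i\eta_i$.

Both answers are expressed through
$$\beta:=\frac{L}{L-m},\qquad\kappa:=\max\Big\{1,\frac m{\ln(eL/m)}\Big\}.$$
Note that $1<\beta\le2m$ and $\kappa\le m$.

## 3 Arbitrary Spiking Controllers: Geometry and Lower Bound

The factor $\beta$ has a simple origin. A dictionary with few columns can balance all loads at rate $f$ only if many of its columns are long. Their integer combinations are then too sparse to track every load closely.

Call vectors $a_p$ in a Euclidean space *$\varrho$-spanning*, with $\varrho>0$, if $\max_pa_p^\top x\ge\varrho|x|$ for all $x$. The following auxiliary estimate concerns coverings of the sphere by few caps, a subject studied in [12]. We need only its order of magnitude. The proof is a deterministic analogue of a random walk on the faces of a polytope, as used in [13].

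**Lemma 3.1.** Let $k\ge1$, and let at most $n+k$ vectors be $\varrho$-spanning in an $n$-dimensional space. They can be ordered so that
$$\operatorname{dist}\big(a_j,\operatorname{span}(a_1,\dots,a_{j-1})\big)\ge\frac{\varrho\,(n-j+1)}{2\sqrt k},\qquad j=1,\dots,n.$$

*Proof:* It suffices to treat $j=1$. Indeed, the projections of the remaining vectors onto $a_1^\perp$ are again $\varrho$-spanning, and the argument can be repeated.

Repeat vectors so that their number is $L'=n+k$, and rescale so that $\max_p|a_p|=1$. Let $\alpha_p(x):=1-a_p^\top x$. The polytope $\{x:\alpha_p(x)\ge0\text{ for all }p\}$ lies in the ball of radius $1/\varrho$. Set $\theta:=n/(2L')$ and $t:=L'(1-\theta)/k$. Let $x^*$ maximize
$$V(x):=|x|^2-\theta\sum_p(\alpha_p(x)-t)^2$$
over the polytope, and let $U$ be the number of indices with $\alpha_p(x^*)>0$.

The subspace $E$ orthogonal to the other $L'-U$ vectors has dimension at least $U-k$. Small displacements of $x^*$ in $E$ are feasible, so the Hessian of $V$ is negative semidefinite on $E$. Taking its trace gives $\dim E\le\theta U$. Hence $U\le k/(1-\theta)$.

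Now $V(x^*)\ge V(0)$ yields
$$|x^*|^2\ge\theta\big[(L'-U)t^2-L'(t-1)^2\big]\ge\theta\Big[\frac{L'^2(1-\theta)}k-L'\Big]=\frac{n^2}{4k}.$$
Thus $1/\varrho\ge n/(2\sqrt k)$, as required. ∎

We convert this into a count of reachable impulse sums, using Gaussian weights as in [14].

**Lemma 3.2.** In Lemma 3.1, suppose $n\le m$ and $k\le m$, and put $Z:=m\sqrt{m/k}$. Among the points $\sum_pN_pa_p$ with nonnegative integers $N_p$ and $\sum_pN_p\le3Z$, at most $C_0^m$ have norm at most $4\varrho Z$. Here $C_0$ is absolute.

*Proof:* Order the vectors as in Lemma 3.1, and let $\mathcal L$ be the lattice generated by the first $n$. The other coefficients have at most
$$\binom{\lfloor3Z\rfloor+k}{k}\le\big(4e\,(m/k)^{3/2}\big)^k\le C^m$$
possible values, since $(m/k)^k\le e^m$. It remains to count the points in one translate of $\mathcal L$.

Put $\varsigma:=4\varrho m/\sqrt k$. A point of norm at most $4\varrho Z$ has weight $e^{-|x|^2/\varsigma^2}\ge e^{-m}$. In its Gram–Schmidt frame, the lattice basis is triangular, and its diagonal entries are the distances in Lemma 3.1. Sum the weights over the integer coordinates one after another, using
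$$\sum_{j\in\mathbb Z}e^{-(bj+t)^2/\varsigma^2}\le1+\sqrt\pi\,\varsigma/b\qquad(b>0,\ t\in\mathbb R).$$
The number of points in the translate is at most
$$e^m\prod_{j=1}^n\Big(1+\frac{8\sqrt\pi\,m}j\Big)\le e^m\frac{(16m)^m}{m!}\le(16e^2)^m.\qquad∎$$

The next lemma is the core of the lower bound. Its main complication is that, for $r\ge2$, the controller can exploit the timing of spikes near the ends of an observation window. We remove that freedom by projecting out the units that fire there.

**Lemma 3.3.** Let $M\in\mathbb R^{m\times L}$ with $L>m$, let $r\ge1$ and $\delta,\ell>0$, and let $f\ge2m^2/\ell$. Suppose that every constant $d$ with $|d|\le1$ admits a spike train $s$ of rate at most $f$ such that
$$\Big|\int\varphi\,(Ms-d)\Big|\le\delta\|\varphi^{(r)}\|_1\tag{9}$$
for all smooth $\varphi$ supported in a sufficiently late interval of length at most $\ell$. Then:

(a) if $\delta\le\delta_0:=\ell^r/(2\|\psi^{(r)}\|_1)$, the columns of $M$ are $1/(2f)$-spanning;

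(b) $\delta\ge c_r\sqrt\beta\,(\kappa/f)^r$.

*Proof:* *Step 1: long-run balance.* Let $|d|=1$ and $\delta\le\delta_0$. Apply (9) to $\psi_\ell(\cdot-t)$ and average over $t\in[t_0,t_1]$, with $t_0$ sufficiently large. The vector $d$ is then within $1/2$ of a nonnegative combination of the columns whose coefficients sum to at most $N(t_1+\ell)/(t_1-t_0)$. Take the inner product with $d$ and let $t_1\to\infty$. This gives $f\max_p\mu_p^\top d\ge1/2$ and proves (a).

Since $\sqrt\beta(\kappa/f)^r\le\sqrt{2m}\,(\ell/2m)^r\le\ell^r$, part (b) is immediate if $\delta>\delta_0$. Assume from now on that $\delta\le\delta_0$.

*Step 2: the case $L\ge2m$.* Put
$$q:=\Big\lfloor\frac m{10\ln(eL/m)}\Big\rfloor,\qquad h:=\frac{q+1}{2f}.$$
Then $\kappa/(20f)\le h\le\ell$. The long-run average spike count in a window of length $h$ is at most $fh<q+1$. Hence arbitrarily late windows contain at most $q$ spikes. Testing (9) with a translate of $\psi_h$ shows that every $d$ in the unit ball is within $C_r\delta h^{-r}$ of the span of some $q$ columns.

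Suppose that $C_r\delta h^{-r}\le1/4$. The unit ball of each such span has a $1/4$-net with at most $9^q$ points. These nets together form a $1/2$-net of the unit ball of $\mathbb R^m$, so
$$\binom Lq9^q\ge2^m.$$
This is false for $q=0$. For $q\ge1$, set $x:=q/m\le1/10$. The logarithm of the left side is at most
$$mx\big(\ln(eL/m)+\ln(9/x)\big)\le m\,\frac{1+\ln90}{10}<m\ln2,$$
which is again a contradiction. Therefore $\delta\ge c_rh^r$. Since $\beta\le2$, (b) follows.

*Step 3: the case $L=m+k$ with $k<m$.* Put
$$Z:=m\sqrt{m/k},\qquad T:=Z/f,\qquad h:=m/(12f).$$
Then $h\le T$ and $T+h\le\ell$. Fix $d$ in the unit ball. Let $X(t)$ count the spikes in $[t,t+h]\cup[t+T,t+T+h]$, and let $Y(t)$ count those in $[t,t+T]$. The long-run average of $X/(2fh)+Y/(fT)$ is at most $2$. Thus there are arbitrarily late $t$ with
$$X(t)<m/2,\qquad Y(t)<3Z.$$

Choose such a $t$, and let $J$ be the set of units that contribute to $X(t)$. Let $\pi_J$ be the orthogonal projection onto $\operatorname{span}(\mu_p:p\in J)^\perp$. Its rank $n$ satisfies $n\ge m-|J|\ge m/2$.

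The function $\varphi:=\psi_h*\mathbf 1_{[t,t+T]}$ has integral $T$, equals one on $[t+h,t+T]$, and satisfies $\|\varphi^{(r)}\|_1\le2h^{1-r}\|\psi^{(r-1)}\|_1$. Every spike at which $0<\varphi<1$ is annihilated by $\pi_J$. Hence (9) gives nonnegative integers $N_p$, with sum at most $3Z$, such that
$$\Big|\pi_Jd-\frac1T\sum_{p\notin J}N_p\pi_J\mu_p\Big|\le\theta:=\frac{2\delta h^{1-r}\|\psi^{(r-1)}\|_1}T.\tag{10}$$

We claim that $\theta\ge c$, and may assume $\theta\le1$. For a fixed $J$, the vectors $\pi_J\mu_p$ with $p\notin J$ number at most $n+k$. By (a), they are $\varrho$-spanning with $\varrho=1/(2f)$. The sum in (10) has norm at most $2T=4\varrho Z$. By Lemma 3.2, it has at most $C_0^m$ possible values.

Let $V_j$ be the volume of the $j$-dimensional unit ball. For each $J$ and each value of the sum, the vectors $d$ in the unit ball that satisfy (10) occupy volume at most
$$\theta^nV_nV_{m-n}\le(2\theta)^{m/2}V_m.$$
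Here we used that a product of two unit balls lies in a ball of radius $\sqrt2$. There are at most $2^L\le4^m$ sets $J$, and every $d$ in the unit ball is covered. Therefore $1\le(4C_0\sqrt{2\theta})^m$, which proves the claim.

It follows that
$$\delta\ge c_rTh^{r-1}\ge c_r\sqrt{m/k}\,(m/f)^r.$$
Since $\beta\le2m/k$ and $\kappa\le m$, (b) follows. ∎

**Theorem 3.1.** Let Assumption 2.1 hold, let $L>m$ and $f\ge2m^2/\ell$, and fix dictionaries with at most $L$ columns. Suppose that, for every constant admissible disturbance, some initial state and some spike trains of rate at most $f$ give $\limsup_{t\to\infty}\mathcal R(y(t))\le\epsilon_0$. Then
$$\epsilon_0\ge c_r\,\sigma_-D^2\,\beta\,(\kappa/f)^{2r}.$$
In particular, the threshold of every spiking controller with budget $f$ obeys this bound.

*Proof:* Take $\delta>\sqrt{\epsilon_0/\sigma_-}$ and fix an agent. Repeat columns, if necessary, so that its dictionary has $L$ of them. By (3) and Lemma 2.1, the dictionary $2M_i/D$ satisfies the hypothesis of Lemma 3.3 with $4\delta/D$ in place of $\delta$. Apply part (b) and let $\delta\downarrow\sqrt{\epsilon_0/\sigma_-}$. ∎

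**Remark 3.1.** The spike trains in Theorem 3.1 may be planned centrally, with full knowledge of the model and the disturbance. Better data or more communication therefore cannot improve the bound.

## 4 An Order-Optimal Spiking Realization: Synthesis and Guarantees

Each agent splits its input coordinates into blocks and assigns an encoder to each block. For a drive $\tilde v$, the encoder has a state $\xi$ with
$$\partial\xi=\tilde v-Ms,\qquad\xi(0)=0.$$
We use two types, each with a scale $\gamma>0$. Let $b$ be the block size.

*Type N: $b+1$ non-interacting units.* Take $M=\gamma[\,I_b\ \ {-\mathbf 1}\,]$, thresholds $\gamma$, zero leakage and zero initial potentials. Index the last unit by $0$, and use the nonnegative drives
$$g_0:=\max\{0,-\tilde v_1,\dots,-\tilde v_b\},\qquad g_j:=\tilde v_j+g_0.$$
The potentials satisfy $\partial z_p=g_p-\gamma s_p$ and stay in $[0,\gamma]$. With $\xi_j:=z_j-z_0$,
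$$|\xi|_\infty\le\gamma,\qquad N(T)\le\frac{3b}\gamma\int_0^T|\tilde v|_\infty.\tag{11}$$

*Type C: at most $3^b$ connected units.* Use (6) with $\lambda=0$. Let the columns be $\gamma$ times a $1$-net of the unit sphere with at most $3^b$ points. Such a net is $1/2$-spanning, so $\rho(M)\le2\gamma$. By (8),
$$|\xi|\le2\gamma,\qquad N(T)\le\frac4\gamma\int_0^T|\tilde v|.\tag{12}$$

Now stack the block states of an agent into $\xi\in\mathbb R^m$. For a parameter $a>0$, generate the drive from the command $v$ by the filter
$$\dot q_j=a(\xi-q_1-\dots-q_j),\quad q_j(0)=0\quad(1\le j\le r),\qquad\tilde v=v+\sum_{j=1}^r\dot q_j.\tag{13}$$
This filter has analogue states and adds no spiking units.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $L>m$. For all sufficiently large $f$, the blocks, $\gamma$ and $a$ can be chosen from $m,L,r,D,f$ alone so that the closed loop with (13) is forward complete and Zeno-free, uses at most $L$ units per agent, has budget $f$, and has a threshold
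$$\epsilon_0\le C_r\,\sigma_+D^2\,\beta\,(\kappa/f)^{2r}.$$
How large $f$ must be depends on $m$, $L$ and the analogue loop.

*Proof:* We first bound the closed-loop signals in terms of $\bar\xi$, the bound on $\|\xi\|_*$ supplied by (11) or (12). We then choose the parameters.

Put $\xi^{[j]}:=\xi-q_1-\dots-q_j$. From (13),
$$\xi^{[j]}=\Big(\frac\partial{\partial+a}\Big)^j\xi,\qquad\tilde v-v=a\sum_{j=1}^r\xi^{[j]},\qquad u-v=-\partial\xi^{[r]}.$$
The scalar filter $\partial/(\partial+a)$ at most doubles the supremum of any seminorm of its input. Hence, on each block and in either norm, $\tilde v-v$ is bounded by $2^{r+1}a$ times the supremum of $\xi$.

By (5), up to an exponentially decaying term,
$$\tilde\eta=-\partial(\partial I-\widetilde A)^{-1}B_\eta\,\xi^{[r]}.$$
This transfer function is proper and stable. All states and drives are therefore bounded, and (11)–(12) give forward completeness and exclude Zeno behavior. Moreover, $\limsup\|K\tilde\eta\|_*$ is at most a multiple of $\bar\xi$ that does not depend on $a$ or $\gamma$. If $\bar\xi$ is small enough, every admissible disturbance thus gives $|v_i|\le2D$ eventually.

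State feedback does not change the Markov parameters up to the first nonzero one. So $C_w\widetilde A^jB_\eta=0$ for $j<r-1$, and $C_w\widetilde A^{r-1}B_\eta=I$. Consequently,
$$\partial^rC_w(\partial I-\widetilde A)^{-1}B_\eta=I+H(\partial),$$
with $H$ strictly proper and stable. Up to a decaying term,
$$w=-\Big(\frac\partial{\partial+a}I+\frac{\partial H(\partial)}{\partial+a}\Big)(\partial+a)^{-(r-1)}\xi.$$
Once $a$ exceeds the peak gain of $\partial H(\partial)$, we obtain, for every disturbance (2),
$$\limsup_{t\to\infty}\|w(t)\|_*\le3a^{1-r}\bar\xi.\tag{14}$$

*The case $L<3m$.* Put $k:=\min\{L-m,m\}$. Use $k$ blocks of type N, of sizes at most $\lceil m/k\rceil\le2m/k$. They contain $m+k\le L$ units. By (11) and the Cauchy–Schwarz inequality, the rate under admissible disturbances is at most
$$\frac{6m}{k\gamma}\big(2D\sqrt k+2^{r+1}ka\gamma\big).$$
This equals $f$ for
$$\gamma:=\frac{24mD}{f\sqrt k},\qquad a:=\frac f{24\cdot2^r\,m}.$$
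Here $m/k\le\beta$ and $m\le3\kappa$. Hence $\bar\xi=\gamma\sqrt m\le CD\sqrt\beta\,\kappa/f$ and $a\ge c_rf/\kappa$.

*The case $L\ge3m$.* Put $b:=\min\{m,\lfloor\log_3(L/m)\rfloor\}$. Use $n:=\lceil m/b\rceil\le C\kappa$ blocks of type C, of sizes at most $b$. They contain at most $m3^b\le L$ units. By (12), the rate is at most
$$\frac4\gamma\big(2D\sqrt n+2^{r+2}na\gamma\big).$$
This equals $f$ for
$$\gamma:=\frac{16D\sqrt n}f,\qquad a:=\frac f{2^{r+5}n}.$$
Hence $\bar\xi=2\gamma\sqrt n\le CD\kappa/f$ and $a\ge c_rf/\kappa$.

In both cases, $\bar\xi\to0$ and $a\to\infty$ as $f\to\infty$, so the conditions imposed above hold for large $f$. Substituting into (14) and using (3) completes the proof. ∎

## 5 Connected Neuronal Units: Reset Coupling and Its Cost

We now consider the realization of [1, Theorem 4.1], in which (6) is driven directly by $v_i=K_i\eta_i$. Fix $K$ and the leakage rates, and set $\Lambda:=\operatorname{blkdiag}(\lambda_iI_m)$. By (5) and (6), up to a decaying term,
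$$\tilde\eta=-(\partial I-\widetilde A)^{-1}B_\eta(\partial I+\Lambda)\xi.$$
Let $\Gamma\ge1$ bound the peak gains, in $\|\cdot\|_*$, of the resulting maps $\xi\mapsto w$ and $\xi\mapsto K\tilde\eta-\Lambda\xi$. This number does not depend on the dictionaries. Define
$$\tau:=\min\{\ell/4,\ 1/(64\Gamma),\ 1/\Omega\},\qquad\rho:=\max_i\rho(M_i).$$
Along every solution,
$$\partial\xi=d-u+g,\qquad\|\xi\|_*\le\rho,\qquad\|g\|_*\le2\Gamma\rho\ \text{ eventually},\tag{15}$$
where $g:=v-d-\Lambda\xi$. In the next two proofs we work with an agent that attains $\rho$ and omit its index.

The budget forces most impulses to be long, while a small polytope forces most of them to be short. Lemma 3.1 therefore applies twice, which is why $\beta$ will be squared.

**Lemma 5.1.** If the connected realization has at most $L$ units per agent and budget $f\ge2m^2\Gamma$, then $\rho\ge cD\beta\kappa/f$.

*Proof:* Repeat columns so that there are exactly $L$. For constant loads with $|d|\le D/2$, and for $\varphi$ supported in a late interval of length at most $1/\Gamma$, (15) gives
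$$\Big|\int\varphi\,(u-d)\Big|\le\rho\|\varphi'\|_1+2\Gamma\rho\|\varphi\|_1\le3\rho\|\varphi'\|_1.$$
Thus Lemma 3.3 applies to $2M/D$, with its parameters $(r,\ell,\delta)$ equal to $(1,1/\Gamma,6\rho/D)$.

If $L>3m/2$, then $\beta<3$ and part (b) proves the claim. If $\delta>\delta_0$, the claim follows from $\delta_0=c/\Gamma\ge2cm^2/f\ge c\beta\kappa/f$.

In the remaining case, $k:=L-m\le m/2$, and part (a) shows that the $\mu_p$ are $D/(4f)$-spanning. Every ray from the origin leaves $\mathcal Q(M)$ within distance $\rho$, so the vectors $\mu_p/|\mu_p|^2$ are $1/\rho$-spanning. Apply Lemma 3.1 to both families, with $j\le\lfloor3m/4\rfloor+1$. Each of the inequalities
$$|\mu_p|\ge\frac D{4f}\cdot\frac m{8\sqrt k},\qquad\frac1{|\mu_p|}\ge\frac1\rho\cdot\frac m{8\sqrt k}$$
holds for more than $3m/4\ge L/2$ indices. Some index satisfies both. Multiplying them gives
$$\rho\ge\frac{Dm^2}{256\,kf}\ge\frac{cD\beta\kappa}f.\qquad∎$$

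A large polytope could be harmless if $\xi$ stayed near one point, since the internal model would cancel the offset. The next lemma excludes this by reversing the load.

**Lemma 5.2.** For every choice of dictionaries, there is a disturbance (2) under which every solution of the connected realization satisfies
$$\limsup_{t\to\infty}\|w(t)\|_*\ge c_r\tau^{r-1}\rho.$$

*Proof:* Choose a unit vector $\hat x$ with $\rho\hat x\in\mathcal Q(M)$. Apply the load $d(t)=\alpha\hat x\sin\Omega t$, with $\alpha>0$ chosen below.

For $x\in\frac12\mathcal Q(M)$, (7) shows that no spike increases $|\xi-x|^2$. Hence, in the sense of distributions,
$$\partial|\xi-x|^2\le2(\xi-x)^\top(d+g).\tag{16}$$
Let $t_0$ be a sufficiently large multiple of $2\pi/\Omega$, and put
$$\psi_+:=\psi_\tau(\cdot-t_0-\tau),\qquad\psi_-:=\psi_\tau(\cdot-t_0+2\tau).$$
Since $2\Omega\tau<\pi$, the function $\pm\sin\Omega t$ is positive on the support of $\psi_\pm$. Test (16) with $\psi_\pm/|\sin\Omega t|$. Using $|\xi-x|\le2\rho$ and $|g|\le2\Gamma\rho$, we obtain
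$$\pm\int\psi_\pm\,\hat x^\top(\xi-x)\ge-C'\rho^2/\alpha,$$
where $C'$ depends only on $\tau,\Omega,\Gamma$. Set $\alpha:=16C'\rho$. Take $x=\rho\hat x/2$ for the upper sign and $x=0$ for the lower sign. Adding the two inequalities gives
$$\int(\psi_+-\psi_-)\,\hat x^\top\xi\ge\frac{3\rho}8.\tag{17}$$

Let $\varphi$ be the compactly supported primitive of $\psi_--\psi_+$. It takes values in $[0,1]$, its support lies in an interval of length $4\tau\le\ell$, and $\|\varphi^{(r)}\|_1\le C_r\tau^{1-r}$. For any $\delta>\limsup\|w\|_*$, (15) and Lemma 2.1 yield
$$\Big|\int(\psi_+-\psi_-)\xi\Big|=\Big|\int\varphi\,(d-u+g)\Big|\le C_r\delta\tau^{1-r}+8\tau\Gamma\rho.$$
The last term is at most $\rho/8$. Comparison with (17) gives $\delta\ge c_r\tau^{r-1}\rho$. ∎

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold, and fix $K$, the leakage rates and $L>m$. Let $\epsilon_c(f)$ be the infimum of the thresholds of connected realizations with at most $L$ units per agent and budget $f$. For all sufficiently large $f$,
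$$c_r\,\sigma_-\tau^{2r-2}D^2\beta^2(\kappa/f)^2\ \le\ \epsilon_c(f)\ \le\ C\,\sigma_+\Gamma^2D^2\beta^2(\kappa/f)^2.$$
Both bounds hold for every order of firing within cascades.

*Proof:* The lower bound follows from Lemmas 5.1 and 5.2 and (3).

For the upper bound, note that $\limsup\|w\|_*\le\Gamma\rho$. If $\rho$ is small enough, then $|v_i|\le2D$ eventually under admissible disturbances. It therefore suffices to find dictionaries with $\rho\le CD\beta\kappa/f$ whose rate is at most $f$ under such drives. Columns in different coordinate blocks are orthogonal, so (8) applies to each block separately.

For $L\ge3m$, the type C dictionary in the proof of Theorem 4.1 has both properties.

For $L<3m$, use $k=\min\{L-m,m\}$ blocks of sizes at most $b=\lceil m/k\rceil$. In each block, take the vertices of a centered regular simplex with norm $\gamma$. The block polytope is a regular simplex with inradius $\gamma$, so its circumradius is at most $b\gamma$. By (8), the rate is at most $4bD\sqrt k/\gamma$. With $\gamma:=4bD\sqrt k/f$,
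$$\rho\le b\gamma\sqrt k\le\frac{16Dm^2}{kf}\le\frac{CD\beta\kappa}f.\qquad∎$$

**Remark 5.1.** The load in Lemma 5.2 has amplitude $16C'\rho$. It comes from an admissible disturbance whenever $\rho\le D/(32C')$. Larger disturbances enter the lower bound only for dictionaries whose polytopes exceed this fixed size.

## 6 Case Study: Formation Games

Consider the costs $J_i=|y_i-\bar y_i|^2+\sum_{j\in\mathcal N_i}|y_i-y_j|^2$ used in [1], with prescribed positions $\bar y_i$ and a fixed graph of maximum in-degree $\Delta$. Let the agents be single integrators $\dot y_i=u_i+\omega_i$ in $\mathbb R^m$. Then
$$e_i=2(1+|\mathcal N_i|)w_i-2\sum_{j\in\mathcal N_i}w_j.$$
The triangle inequality, applied for the lower bound at an agent maximizing $|w_i|$, gives (3) with $\sigma_-=1/(1+\Delta)$ and $\sigma_+=4(1+\Delta)$.

Apply the same stabilizing scalar regulator in every coordinate. Then $\Gamma$ can also be chosen independently of $m$. Theorems 3.1, 4.1 and 5.1 give the following optimal thresholds for $m\ge2$ and large $f$. The entries are in units of $D^2/f^2$, up to constants independent of $m$.

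| Units per agent | Arbitrary spiking controller | Connected realization of [1] |
|---|---|---|
| $m+1$ | $m^3$ | $m^4$ |
| $m+k$, $1\le k\le m$ | $m^3/k$ | $m^4/k^2$ |
| $2m$ | $m^2$ | $m^2$ |
| $m^2$ | $m^2/\ln^2m$ | $m^2/\ln^2m$ |

At equal accuracy, reducing the number of units from $2m$ to $m+1$ multiplies the required firing rate by order $\sqrt m$ for the best controller, and by order $m$ for the connected realization. With $m+1$ units, the optimal order is attained by the type N encoder, which has no reset coupling.

The spacecraft of [1] satisfy Assumption 2.1 with $m=r=2$, and their internal model covers the disturbance class (2). For this class, the connected realization has optimal threshold of order $f^{-2}$. The realization of Section 4 attains the optimal order $f^{-4}$ with the same gain and three units per spacecraft.

## 7 Conclusions

For square minimum-phase agents of uniform relative degree under matched disturbances, we determined the high-rate equilibrium accuracy of fixed-weight spiking control as a function of the input dimension and the number of units. A small surplus of units costs the factor $L/(L-m)$ for every controller, and a realization around the data-designed gain loses no more in order. With a fixed gain and leakage, Gram-matrix reset coupling pays the square of this factor and does not benefit from a higher relative degree. The analysis leaves open the best constants, agents with unequal relative degrees across their outputs, and budgets that also impose a refractory period.
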